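\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\rms}[1]{\lVert #1\rVert_{T}}
\newcommand{\xbar}{\overline{\bm{x}}}
\newcommand{\gbar}{\overline{\bm{g}}}

\title{A Short Convergence Proof for Stochastic Gradient Push}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the theorem of Nguyen and He that bounds the iteration count of
stochastic gradient push (SGP) through the minimum mixing weight $\delta$, the
connectivity period $B$, and the diameter $\Delta$. Its proof uses seven lemmas,
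one of which imports the convergence theory of perturbed Push-Sum. We give a
self-contained proof with the same constants from two short lemmas. The main step
is an $\ell_1$ contraction of the Push-Sum residual, which reduces the theorem to
two linear inequalities in two unknowns. We also show that one hypothesis needs
correcting. If the communication graph changes from period to period, then
$\Delta$ must bound its \emph{dynamic} diameter: the original proof relies on
this, and without it the statement is false. The correction changes nothing for
static or $B$-periodic mixing, which covers all the designs of Nguyen and He.
\end{abstract}

\section{Introduction}

\emph{Stochastic gradient push (SGP)}~\cite{NO16,Assran19} lets a network of
agents train a common model over one-way links, by combining local stochastic
gradient steps with the Push-Sum averaging protocol~\cite{Kempe03}. Nguyen and
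He~\cite{NH26} recently used it to speed up decentralized federated learning in
wireless networks. Their mixing matrix design rests on a convergence
theorem~\cite[Theorem~3.1]{NH26} in which the network appears through only three
parameters.

The proof of that theorem is long. It imports a consensus bound
from~\cite{Zhou25} and a descent inequality from~\cite{Assran19}. The consensus
bound comes from approximating products of mixing matrices by rank-one matrices,
expanding the numerator and denominator of each local model over the entire
history, and estimating their quotient. Five more lemmas are then used to square
the resulting convolution, bound the gradients in it, exchange double sums, and
absorb the terms that feed back.

In this work, we avoid both the rank-one approximation and the convolution. We
follow the \emph{residual} $\bm{x}_i-w_i\xbar$, which is the consensus error
before division by the Push-Sum weight. The residuals sum to zero and satisfy a
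linear recursion, so one window of mixing contracts them. We measure all errors in
a single root-mean-square norm, and the triangle inequality then closes the
feedback between consensus error and gradient size.

\subsection{Related Works}

\textbf{Analyses of SGP.}
The convolution bound for perturbed Push-Sum is due to Nedi\'c and
Olshevsky~\cite{NO15}. Bounds of this form underlie the non-convex analyses
in~\cite{Assran19,Zhou25,NH26}, which are the closest to ours, and the recent
analysis in~\cite{Liang26} for static graphs and bounded gradients. Lin and
Liu~\cite{LL23} treat convex objectives through absolute probability sequences,
also starting from the convergence of matrix products.

\textbf{Proof techniques.}
Our ingredients are known, and our contribution is to combine them so that the
machinery above is no longer needed. Residuals of the same form occur in the
potential function of~\cite{Kempe03} and in~\cite[Lemma~5.1]{Choi23}. The
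contraction of zero-sum vectors by a positive stochastic matrix is Doeblin's
argument (see~\cite{Seneta81}), applied to push-pull in~\cite[Lemma~4.1]{Wang26}.
That mixing forms convex combinations of the de-biased parameters is used
in~\cite{Benezit10,LL23}. Closing a loop of inequalities between norms of whole
trajectories is the small-gain method, used for distributed optimization
in~\cite{NOS17}. Our descent lemma is the standard one~\cite{GL13,Lian17,Assran19}.
We prove each of these facts in the form that we need.

\textbf{Dynamic graphs.}
Information can spread slowly through a sequence of graphs that all have small
diameter, which motivates the notion of dynamic diameter~\cite{KO11}. Our
counterexample runs SGP on the star with a moving center, which Avin, Kouck\'y,
and Lotker~\cite{AKL08} used to obtain exponential cover times. It tracks a single
noise coefficient on a quadratic objective, a device that also appears
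in~\cite{Wang26}.

\subsection{Summary of Contributions}

1) We prove the convergence theorem of~\cite{NH26} from first principles, with its
learning rate, its iteration bound, and its entire range of $\epsilon$. Our
connectivity hypothesis is implied by the one that the original proof uses.

2) We show that the weaker connectivity hypothesis printed in~\cite{NH26} suffices
for $B$-periodic mixing, and for arbitrary mixing when $\Delta\ge n-1$. We give a
counterexample showing that it does not suffice in general.

\textbf{Roadmap.} Section~\ref{sec:background} sets out the model,
Section~\ref{sec:analysis} states the theorem and the counterexample, and
Section~\ref{sec:conclusion} concludes. \textbf{The entire proof of the theorem is
in Appendix~\ref{app:main}}; Appendix~\ref{app:other} proves the other statements.

\section{Background and Problem Formulation}\label{sec:background}

\subsection{Learning Objective}

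Each node $i\in V=\{1,\dots,n\}$ holds a function $f_i:\mathbb{R}^d\to\mathbb{R}$,
which need not be convex. The nodes seek a stationary point of
$f:=\frac1n\sum_i f_i$, where $f^*:=\inf f$ is finite. We write $\norm{\cdot}$ for
the Euclidean norm.

\subsection{Learning Algorithm}

The mixing matrices $\bm{W}^{(0)},\bm{W}^{(1)},\dots$ are nonnegative and their
columns sum to one. Every node has a self-loop, i.e., $W^{(t)}_{ii}>0$, and
$\delta>0$ denotes the smallest nonzero entry of these matrices. Starting from
given vectors $\bm{x}^{(0)}_i$ and from $w^{(0)}_i=1$, SGP with learning rate
$\eta$ computes
\begin{equation}\label{eq:sgp}
\bm{x}^{(t+1)}_i=\sum_{j}W^{(t)}_{ij}\bigl(\bm{x}^{(t)}_j-\eta\bm{g}^{(t)}_j\bigr),
\qquad
w^{(t+1)}_i=\sum_{j}W^{(t)}_{ij}w^{(t)}_j .
\end{equation}
Here $\bm{g}^{(t)}_j:=g_j(\bm{z}^{(t)}_j;\xi^{(t)}_j)$ is a stochastic gradient of
$f_j$ at the de-biased parameter $\bm{z}^{(t)}_j:=\bm{x}^{(t)}_j/w^{(t)}_j$. As
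usual, the stochastic gradients of one iteration are unbiased and independent
given the past. Let $\xbar^{(t)}$ and $\gbar^{(t)}$ denote the averages over the
nodes. Summing~\eqref{eq:sgp} over $i$ gives
\begin{equation}\label{eq:conserve}
\xbar^{(t+1)}=\xbar^{(t)}-\eta\gbar^{(t)},\qquad \sum_i w^{(t)}_i=n .
\end{equation}

\subsection{Assumptions for Convergence}

The goal is \emph{$\epsilon$-convergence}, meaning
$\frac1T\sum_{t=0}^{T-1}\E\norm{\nabla f(\xbar^{(t)})}^2\le\epsilon$. The
hypotheses listed in~\cite{NH26} are the following, for all $i$, $\bm{x}$, and
$\bm{x}'$.
\begin{enumerate}
\item[(1)] (Smoothness)
$\norm{\nabla f_i(\bm{x})-\nabla f_i(\bm{x}')}\le L\norm{\bm{x}-\bm{x}'}$.
\item[(2)] (Variance) $\E\norm{g_i(\bm{x};\xi)-\nabla f_i(\bm{x})}^2\le\sigma^2$.
\item[(3)] (Heterogeneity)
$\frac1n\sum_j\norm{\nabla f_j(\bm{x})-\nabla f(\bm{x})}^2\le\zeta^2$.
\item[(4)] (Diameter) For fixed positive integers $B$ and $\Delta$, each graph
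$H_l$ ($l\ge0$) is strongly connected and has diameter at most $\Delta$. Here
$H_l$ contains the link $(j,i)$ if $W^{(t)}_{ij}>0$ for some $lB\le t<(l+1)B$.
\end{enumerate}
The purpose of (4) is to let every node hear from every other node within $\Delta$
periods. To state this property, let
$\bm{\Phi}(t,s):=\bm{W}^{(t-1)}\cdots\bm{W}^{(s)}$, with $\bm{\Phi}(s,s):=\bm{I}$.
\begin{enumerate}
\item[(4$'$)] (Dynamic diameter) For each $k\ge0$, all entries of
$\bm{\Phi}((k+1)\Delta B,\,k\Delta B)$ are positive.
\end{enumerate}

\begin{lemma}\label{lem:connect}
Assumption (4) implies (4$'$) in each of the following cases:
(a) $H_l$ does not depend on $l$, as happens when the mixing matrices have period
$B$; (b) $\Delta\ge n-1$.
\end{lemma}

\textbf{Remark:} The proof in~\cite{NH26} also relies on (4$'$), through the
consensus analysis of~\cite{Zhou25}. That analysis infers from the diameter bound
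that \emph{every} product of $\Delta B$ consecutive mixing matrices is positive
(see the proof of Lemma~2 in its arXiv version). The inference can fail when $H_l$
varies, since a short path in $H_l$ may disappear before a message has traversed
it.

\section{Convergence Analysis}\label{sec:analysis}

The following is \cite[Theorem~3.1]{NH26}, with connectivity in the form (4$'$).

\begin{theorem}\label{thm:main}
Suppose that (1)--(3) and (4$'$) hold. Define $X:=\max_i\norm{\bm{x}^{(0)}_i}$ and
\begin{align*}
A&:=2f(\xbar^{(0)})-2f^*+L\sigma^2, & C&:=4/\delta^{\Delta B},\\
S&:=X^2+n^2\sigma^2+3n^2\zeta^2, & q&:=(1-\delta^{\Delta B})^{1/(\Delta B)} .
\end{align*}
Let $\epsilon>0$ satisfy
\begin{equation}\label{eq:eps}
\frac{2(1-q)^2A^2}{3L^2C^2nS}\le\epsilon\le
\min\left\{\frac{4S}{3n^2},\ \frac{24L^2C^2S}{n(1-q)^2}\right\}.
\end{equation}
Then SGP with $\eta=\sqrt{n/T}$ achieves $\epsilon$-convergence for every
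\[
T\ge\underline{T}:=\frac{24L^2C^2S}{(1-q)^2\epsilon}.
\]
\end{theorem}

\begin{corollary}\label{cor:main}
Under (1)--(4), Theorem~\ref{thm:main} holds unchanged for $B$-periodic mixing
matrices. For arbitrary mixing matrices on $n\ge2$ nodes, it holds with
$\Delta=n-1$. In both cases,
\[
\underline{T}\le\frac{384L^2S}{\epsilon}\cdot\frac{\Delta^2B^2}{\delta^{4\Delta B}} .
\]
\end{corollary}

\textbf{Remark:} Our proof never uses the second upper bound in~\eqref{eq:eps}. It
also remains valid if $S$ is replaced throughout by
$(X/2+\sqrt n\,\sigma+\sqrt n\,\zeta)^2$, which grows linearly rather than
quadratically in $n$.

\medskip
One cannot replace (4$'$) by (4) in general. Hence the statement exactly as printed
in~\cite{NH26} admits no proof.

\begin{proposition}\label{prop:counter}
For each $n\ge12$, there is an instance satisfying (1)--(4) with $B=1$,
$\Delta=2$, and $\delta=1/n$, in which $\epsilon=1$ satisfies~\eqref{eq:eps} and
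$\underline{T}\le n^{13}$. Yet for every fixed integer $p\ge13$, SGP with $T=n^p$
and $\eta=\sqrt{n/T}$ has
\[
\frac1T\sum_{t=0}^{T-1}\E\norm{\nabla f(\xbar^{(t)})}^2\longrightarrow\infty
\qquad\text{as } n\to\infty .
\]
\end{proposition}

\section{Conclusion}\label{sec:conclusion}

We derived the iteration bound of~\cite{NH26} from a contraction of the Push-Sum
residual, the standard descent inequality, and the triangle inequality. For general
time-varying graphs, the parameter $\Delta$ in the bound has to be a dynamic
diameter. The mixing matrices designed in~\cite{NH26} have period $B$, so the
design objective obtained there is unaffected.

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $m:=\Delta B$, $\beta:=\delta^m$, and $K:=C/(1-q)$. Since $\beta=1-q^m$, we
have
\begin{equation}\label{eq:K}
K=\frac{4}{\beta^2}\,(1+q+\dots+q^{m-1})\ge4 .
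\end{equation}
We work with the three scalar sequences
\[
R_t:=\max_i\norm{\bm{z}^{(t)}_i-\xbar^{(t)}},\qquad
G_t:=\frac1n\sum_i\norm{\bm{g}^{(t)}_i},\qquad
N_t:=\norm{\nabla f(\xbar^{(t)})}\qquad(0\le t<T)
\]
and the norm $\rms{U}:=\bigl(\frac1T\sum_{t<T}\E\,U_t^2\bigr)^{1/2}$. All three
have finite norm: as $w^{(t)}_i\ge\delta^t$, assumptions (1)--(2) and induction on
$t$ show that the iterates and gradients have finite second moments.

\subsubsection{Main Theorem Proof}

\begin{proof}
Put $\nu:=\rms{N}$ and $r:=L\rms{R}$. We must show that $\nu\le\sqrt\epsilon$.
The condition $T\ge\underline{T}$ reads $T\epsilon\ge24L^2K^2S$. We use it alone,
then with the first upper bound in~\eqref{eq:eps}, and then with the lower bound,
to get
\begin{equation}\label{eq:params}
LK\sqrt{\frac ST}\le\frac{\sqrt\epsilon}{4},\qquad
\eta LK\le\frac1{\sqrt{18n}},\qquad
\frac{A}{\sqrt{nT}}\le\frac\epsilon4 .
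\end{equation}
In particular $\eta L\le1$, so Lemma~\ref{lem:descent} gives
$\nu^2\le A/\sqrt{nT}+r^2$, and hence
\begin{equation}\label{eq:first}
\nu\le\tfrac12\sqrt\epsilon+r .
\end{equation}
If $n=1$, then $r=0$ and we are done. Let $n\ge2$. Omitting the index $t$, write
\[
\bm{g}_i=\bigl[\bm{g}_i-\nabla f_i(\bm{z}_i)\bigr]
+\bigl[\nabla f_i(\bm{z}_i)-\nabla f_i(\xbar)\bigr]
+\bigl[\nabla f_i(\xbar)-\nabla f(\xbar)\bigr]+\nabla f(\xbar).
\]
Assumptions (2), (1), and (3) bound the three brackets, so the triangle inequality
gives $\rms{G}\le\sigma+r+\zeta+\nu$. Also,
$X/2+\sqrt n\,\sigma+\sqrt n\,\zeta\le\sqrt S$ by Cauchy--Schwarz, because
$\frac14+\frac1n+\frac1{3n}\le1$. Lemma~\ref{lem:consensus} and~\eqref{eq:params}
now yield
\begin{equation}\label{eq:second}
r\le LK\,\frac{X/2+\sqrt n\,\sigma+\sqrt n\,\zeta}{\sqrt T}+\eta LK\,(r+\nu)
\le\tfrac14\sqrt\epsilon+\tfrac16(r+\nu).
\end{equation}
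Thus $r\le\frac3{10}\sqrt\epsilon+\frac15\nu$. By~\eqref{eq:first},
$\nu\le\frac45\sqrt\epsilon+\frac15\nu$, that is, $\nu\le\sqrt\epsilon$.
\end{proof}

\subsubsection{Supporting Lemmas}

\begin{lemma}[Consensus]\label{lem:consensus}
If $n\ge2$ and (4$'$) holds, then
$\displaystyle\rms{R}\le K\Bigl(\frac{X}{2\sqrt T}+\eta\rms{G}\Bigr)$.
\end{lemma}

\begin{proof}
Some column of some mixing matrix has two positive entries, so
$\beta\le\delta\le\frac12$. Every term of the sum in~\eqref{eq:K} is then at least
$q^m=1-\beta\ge\frac12$, and therefore $K\ge2m/\beta^2$.

\emph{The residual.} For a matrix $\bm{y}$ with rows $\bm{y}_1,\dots,\bm{y}_n$, let
$|\bm{y}|:=\frac1n\sum_i\norm{\bm{y}_i}$. If $\bm{M}$ is nonnegative and its
columns all sum to $c$, then $|\bm{M}\bm{y}|\le c|\bm{y}|$ by the triangle
inequality. Let $\bm{e}^{(t)}$ and $\bm{h}^{(t)}$ have rows
\[
\bm{e}^{(t)}_i:=\bm{x}^{(t)}_i-w^{(t)}_i\xbar^{(t)}
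=w^{(t)}_i\bigl(\bm{z}^{(t)}_i-\xbar^{(t)}\bigr),\qquad
\bm{h}^{(t)}_i:=\bm{g}^{(t)}_i-w^{(t)}_i\gbar^{(t)} .
\]
By~\eqref{eq:sgp} and~\eqref{eq:conserve},
\[
\bm{e}^{(t+1)}=\bm{W}^{(t)}\bigl(\bm{e}^{(t)}-\eta\bm{h}^{(t)}\bigr),\qquad
\bm{1}^\top\bm{e}^{(t)}=\bm{0},\qquad |\bm{h}^{(t)}|\le2G_t .
\]
Cut $\{0,\dots,T-1\}$ into consecutive windows $I_0,I_1,\dots$ of length $m$, the
last possibly shorter. Put $a_k:=|\bm{e}^{(km)}|$ and
$b_k:=2\eta\sum_{t\in I_k}G_t$. With $s:=km$, the recursion gives
\begin{equation}\label{eq:window}
\bigl|\bm{e}^{(t)}-\bm{\Phi}(t,s)\bm{e}^{(s)}\bigr|\le b_k
\qquad\text{for } s\le t\le\min\{s+m,T\}.
\end{equation}

\emph{From one window to the next.} By (4$'$), every entry of $\bm{\Phi}(s+m,s)$ is
positive, and hence at least $\delta^m=\beta$. So
$\bm{\Phi}(s+m,s)-\beta\bm{1}\bm{1}^\top$ is nonnegative with column sums
$1-n\beta\le1-2\beta$. It acts on $\bm{e}^{(s)}$ as $\bm{\Phi}(s+m,s)$ does,
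because $\bm{1}^\top\bm{e}^{(s)}=\bm{0}$. Thus~\eqref{eq:window} gives
$a_{k+1}\le(1-2\beta)a_k+b_k$ for every window but the last. Taking Euclidean norms
of the finite sequences $a=(a_k)$ and $b=(b_k)$, we get
$\norm{a}\le a_0+(1-2\beta)\norm{a}+\norm{b}$, that is,
\begin{equation}\label{eq:across}
2\beta\norm{a}\le a_0+\norm{b}.
\end{equation}

\emph{Within a window.} We have $w^{(s)}_j\ge n\beta$ for all $j$. For $k=0$ this
is the inequality $1-n\beta\ge0$ seen above, and for $k\ge1$ it follows from
$\bm{w}^{(s)}=\bm{\Phi}(s,s-m)\bm{w}^{(s-m)}$ and~\eqref{eq:conserve}. Hence
$\norm{\bm{e}^{(s)}_j}\le na_k\le w^{(s)}_ja_k/\beta$. For $t\in I_k$,
\eqref{eq:window} now gives
\[
\norm{\bm{e}^{(t)}_i}\le\sum_j\Phi_{ij}(t,s)\,w^{(s)}_j\frac{a_k}{\beta}+nb_k
=w^{(t)}_i\frac{a_k}{\beta}+nb_k .
\]
The self-loops ensure that $w^{(t)}_i\ge\delta^{m-1}w^{(s)}_i\ge2n\beta^2$.
Dividing by $w^{(t)}_i$, we obtain
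\begin{equation}\label{eq:within}
R_t\le\frac{2\beta a_k+b_k}{2\beta^2}\qquad(t\in I_k).
\end{equation}

\emph{Summation.} We have $a_0\le2X$, and $\norm{b}\le2\eta\sqrt m\,\norm{G}$ by
Cauchy--Schwarz. Therefore \eqref{eq:within} and~\eqref{eq:across} give, on every
sample path,
\[
\norm{R}\le\frac{\sqrt m}{2\beta^2}\bigl(a_0+2\norm{b}\bigr)
\le\frac{2m}{\beta^2}\Bigl(\frac X2+\eta\norm{G}\Bigr)
\le K\Bigl(\frac X2+\eta\norm{G}\Bigr).
\]
Divide by $\sqrt T$ and take $L^2$ norms over the randomness.
\end{proof}

\begin{lemma}[Descent]\label{lem:descent}
If (1)--(2) hold and $\eta L\le1$, then
\[
\rms{N}^2\le\frac{2\bigl(f(\xbar^{(0)})-f^*\bigr)}{\eta T}
+\frac{\eta L\sigma^2}{n}+L^2\rms{R}^2 .
\]
\end{lemma}

\begin{proof}
Let $\bm{u}:=\nabla f(\xbar^{(t)})$ and
$\bm{v}:=\frac1n\sum_i\nabla f_i(\bm{z}^{(t)}_i)$, so that $\norm{\bm{u}}=N_t$ and
$\norm{\bm{u}-\bm{v}}\le LR_t$. Given the past, $\gbar^{(t)}$ has mean $\bm{v}$ and
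variance at most $\sigma^2/n$. Write $\E_t$ for this conditional expectation. By
smoothness, \eqref{eq:conserve}, and $\eta L\le1$,
\begin{align*}
\E_t f(\xbar^{(t+1)})-f(\xbar^{(t)})
&\le-\eta\langle\bm{u},\bm{v}\rangle+\frac\eta2\norm{\bm{v}}^2
+\frac{\eta^2L\sigma^2}{2n}\\
&=\frac\eta2\Bigl(\norm{\bm{u}-\bm{v}}^2-\norm{\bm{u}}^2
+\frac{\eta L\sigma^2}{n}\Bigr).
\end{align*}
Take expectations, sum over $t<T$, use $f\ge f^*$, and divide by $\eta T/2$.
\end{proof}

\subsection{Other Supporting Proofs}\label{app:other}

\begin{proof}[Proof of Lemma~\ref{lem:connect}]
Fix $k$ and a node $j$. Let $U_l$ be the support of column $j$ of
$\bm{\Phi}(k\Delta B+lB,\,k\Delta B)$, so that $U_0=\{j\}$. Because of the
self-loops, $U_{l+1}$ contains $U_l$ and all its out-neighbors in $H_{k\Delta+l}$.
In case (a), $U_l$ therefore contains every node within distance $l$ of $j$. In
case (b), strong connectivity adds at least one node at each step until $U_l=V$. In
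both cases $U_\Delta=V$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Apply Lemma~\ref{lem:connect}, noting that a strongly connected graph on $n$ nodes
has diameter at most $n-1$. The bound on $\underline{T}=24L^2K^2S/\epsilon$ follows
because~\eqref{eq:K} gives $K\le4m/\beta^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Let $d=1$, $f_i(x)=x^2/2$, and $x^{(0)}_i=0$ for all $i$. Let $g_i(x;\xi)=x+\xi$,
where the $\xi^{(t)}_i$ are independent uniform signs. The base topology is the
complete graph. At iteration $t$, activate the bidirected star with center
$1+(t\bmod(n-1))$ and use uniform weights. Thus the center's column has all entries
$1/n$, and each leaf keeps $1/2$ and sends $1/2$ to the center.

Assumptions (1)--(4) hold with $L=\sigma=1$, $\zeta=0$, $B=1$, $\Delta=2$, and
$\delta=1/n$. Hence $A=1$ and $S=n^2$, and~\eqref{eq:K} gives $4\le K\le8n^4$. It
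follows that $\epsilon=1$ satisfies~\eqref{eq:eps} and that
$\underline{T}\le1536\,n^{10}\le n^{13}$.

Let $\rho:=\frac12+\frac1n\le\frac23$. We claim that $w^{(t)}_i=\rho^t$ whenever
$0\le t<i\le n$. This is clear for $t=0$. If it holds at time $t$ and $i>t+1$, then
at iteration $t$ node $i$ is a leaf and node $t+1$ is the center, so
$w^{(t+1)}_i=\frac12\rho^t+\frac1n\rho^t=\rho^{t+1}$. In particular,
$w^{(n-1)}_n\le(2/3)^{n-1}$.

The weights are deterministic, so every iterate is a fixed linear combination of
the signs. The sign $\xi^{(n-2)}_n$ has coefficient $-\eta W^{(n-2)}_{in}$ in
$x^{(n-1)}_i$. By~\eqref{eq:conserve}, its coefficient in $\overline{x}^{(n)}$ is
\[
c=-\frac\eta n+\frac{\eta^2}{n}\sum_i\frac{W^{(n-2)}_{in}}{w^{(n-1)}_i}
\ \ge\ \frac\eta n\left(\frac\eta2\Bigl(\frac32\Bigr)^{n-1}-1\right),
\]
where we kept only the term $i=n$. Since the signs are orthonormal,
$\nabla f(x)=x$, and $n<T$,
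\[
\frac1T\sum_{t=0}^{T-1}\E\norm{\nabla f(\overline{x}^{(t)})}^2
\ge\frac1T\,\E\bigl(\overline{x}^{(n)}\bigr)^2\ge\frac{c^2}{T}.
\]
For $T=n^p$ and $\eta=n^{(1-p)/2}$, the right-hand side grows exponentially in $n$.
\end{proof}

\end{document}
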